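\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\bf A Short Proof of the Characterization of\\
Balanced Representation in School Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many schools reserve seats for particular types of students, and a student
with several types fills only one such seat. For a single school with ranked
quotas and a strict priority order, Sun and Yokoo showed that a greedy rule is
the only choice function satisfying non-wastefulness, maximal diversity,
balanced representation, and justified envy-freeness. Their proof uses
minimum-cost flows and an induction over the selected students. We give a
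short proof of the full theorem directly from the definitions. If two outcomes
satisfy the four properties, then the students common to both already provide
the required balance. If the outcomes differ, one chain of seat changes lets
them trade a pair of students with no loss of diversity, and the
higher-priority member of that pair has justified envy. The same proof applies
when each group's selection ratio is replaced by any nondecreasing function of
the number of its selected students.
\end{abstract}

\section{Introduction}

Reserved seats are a standard tool for diversifying a school's intake. Under
the \emph{one-to-one convention}, a student who qualifies for several reserves
is counted toward just one of them. A school can then fill all its reserves
while admitting nobody with a particular combination of types.

\citet{SY25} address this problem with \emph{balanced representation}: among
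the assignments that use the reserves best, the school should take one that
maximizes the lowest admission rate of any type combination. Their main
theorem (Theorem~2 of their paper) concerns one school with a strict priority
order and any number of types and ranks of quotas. It says that balanced
representation, maximal diversity, non-wastefulness, and justified
envy-freeness are satisfied by a greedy choice function and by no other.

The substance of the theorem is uniqueness. Justified envy-freeness only rules
out the replacement of one student by another, so one must show that this
local condition determines the whole outcome. The original proof first
translates matchings into a four-layer flow network, through an equivalence
proved with negative cycles in residual graphs. It then introduces a vector of
group targets and splits into cases according to their sum. In the main case
it argues by induction along the priority order, with a further split
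according to whether two groups are connected in the network.

This paper proves the same theorem without any of these steps, and without
appeal to an outside result. The argument has three parts.

First, balance needs no attention during an exchange. Two outcomes without
justified envy both take the top students of every group, so their
intersection already meets every balance requirement.

Second, diversity is preserved along a single chain. Once the empty seats are
filled with placeholders, the chain that starts at a student selected only in
the first outcome must end at a student selected only in the second. The two
outcomes can trade these students.

Third, whichever of the two students has the higher priority has justified
envy. Hence the outcomes cannot differ.

\section{Related Work}

\citet{SoYe22} characterized the greedy rule for overlapping reserves with one
rank, using transversal matroids. \citet{AyTu26} recently described that rule
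through matroid elongation. \citet{AzSu21} introduced multiple ranks and the
ranked reservation graph. The notion of balance, the choice function, and the
theorem proved here are due to \citet{SY25}. They also observe that the top
students of each group must be selected, and use this in one case of their
proof and in their algorithms.

The closest general result is that of \citet{EMY26a}, who allow preferences
over sets of students. Under an upper-bound condition, they show that three
axioms single out the greedy rule for every priority order exactly when any
two distinct optimal sets can trade a pair of students and remain optimal. Our
last step, in which such a trade creates justified envy on one side or the
other, is the argument for their Theorem~1. In their result the existence of
the trade is a hypothesis, called the \emph{maximizer property}. In the
present model it is what has to be proved. \citet{EMY26b} study a different
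notion of balance, based on majorization, in which each agent has one type.

The tools behind our exchange step are classical. Symmetric exchange for
matroid bases is due to \citet{Bru69}. Switching two matchings along a path
while conserving their total weight is the usual way to see that weighted
bipartite matchings yield valuated matroids \citep{DrWe92,Mur00}, and padding
with dummy agents is common in assignment problems. One could also approach
the theorem through discrete convex analysis \citep{Mur03}, by showing that
the optimal vectors of group counts form an M-convex set, intersecting this
set with a box, lifting the result to a matroid on the students, and invoking
the characterization of the greedy basis. Our contribution is the observation
that none of this structure has to be built, because the intersection of two
envy-free outcomes takes care of balance and one chain does the rest.

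\section{Model}

We use the model of \citet{SY25}. An instance is $I=(S,q,\succ,T,\eta)$. Here
$S$ is a finite set of students, $q$ is the capacity of the school, $\succ$ is
a strict priority order on $S$, and $T$ is a finite set of types. Student $s$
has the types $T(s)\subseteq T$. The nonnegative integer $\eta_t^j$ is the
quota of type $t$ at rank $j\in\{1,\dots,r\}$, and rank $1$ matters most. We
assume $S\neq\emptyset$, since otherwise there is nothing to choose.

Students with identical sets of types form a \emph{group}. We write $U$ for
the set of nonempty groups and $S_u$ for the members of $u\in U$. For
$X\subseteq S$, let $X_u=X\cap S_u$ and let $X-a+b$ stand for
$(X\setminus\{a\})\cup\{b\}$. Throughout,
\[
k=\min(|S|,q).
\]
The following instance is used for illustration only.

\begin{example}\label{ex:instance}
There are six students $s_1\succ s_2\succ\dots\succ s_6$, and $q=3$. The first
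three students have type $t_1$ only and the last three have type $t_2$ only.
The nonzero quotas are $\eta_{t_1}^1=3$ and $\eta_{t_2}^1=2$, and $r=2$.
\end{example}

\section{Graph Structure}

We first recall the graph that encodes the quotas, and then prove the exchange
property that we need.

\subsection{Ranked Reservation Graph}

The \emph{ranked reservation graph} is a bipartite graph between $S$ and a set
$V$ of seats. For each $t$ and $j$ there are $\eta_t^j$ seats of rank $j$
adjacent to the students who have type $t$. There are also $q$ \emph{general}
seats, of the last rank $r$, adjacent to all students. An edge has the rank of
its seat. A \emph{matching} $M$ is a set of pairwise disjoint edges, and $S_M$
is the set of students it covers.

\begin{definition}[Rank Maximality]\label{def:rank}
The \emph{signature} $\rho(M)\in\mathbb{Z}^r$ has as its $j$th entry the
number of edges of rank $j$ in $M$. Among the matchings with at most $q$
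edges, those with the lexicographically largest signature are called
\emph{rank-maximal}.
\end{definition}

Every rank-maximal matching has exactly $k$ edges. Indeed, a matching with
fewer edges leaves a student and a general seat free, and joining them
improves its signature.

\subsection{Exchange of Students}

\begin{theorem}\label{thm:exchange}
Let $M$ and $N$ be rank-maximal matchings, and let $A=S_M$ and $B=S_N$. For
every $a\in A\setminus B$ there is $b\in B\setminus A$ such that $A-a+b$ and
$B-b+a$ are both student sets of rank-maximal matchings.
\end{theorem}

\begin{proof}
Each of the two matchings leaves $|V|-k$ seats empty. Take a set $D$ of that
many placeholders, disjoint from $S$, and in each matching put them on the
empty seats in any way. Mapping each seat to its occupant gives bijections
\[
\mu:V\to A\cup D \qquad\text{and}\qquad \nu:V\to B\cup D .
\]

Start from $x_0=a$. As long as $x_{i-1}\in A\cup D$, let
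$v_i=\mu^{-1}(x_{i-1})$ and $x_i=\nu(v_i)$. No $x_i$ is repeated, because
$\nu\circ\mu^{-1}$ is injective and $a$ is not in its image. So the chain
stops at some $b=x_m\in(B\cup D)\setminus(A\cup D)=B\setminus A$.

The seats $v_1,\dots,v_m$ hold $x_0,\dots,x_{m-1}$ under $\mu$, and they hold
$x_1,\dots,x_m$ under $\nu$. Interchange the values of $\mu$ and $\nu$ on
these seats and discard the placeholders. This gives matchings $M'$ and $N'$
of size $k$ with student sets $A-a+b$ and $B-b+a$. Edges have only been passed
from one matching to the other, so
\[
\rho(M')+\rho(N')=\rho(M)+\rho(N).
\]
Both terms on the right equal the largest possible signature. If one term on
the left were lexicographically smaller than that signature, the other would
be larger, which is impossible. Thus $M'$ and $N'$ are rank-maximal.
\end{proof}

\begin{example}
In Example~\ref{ex:instance}, call the seats of type $t_1$ $y_1,y_2,y_3$ and
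those of type $t_2$ $z_1,z_2$. Take $a=s_2$ and
\[
M=\{(s_1,y_1),(s_2,y_2),(s_3,y_3)\},\qquad
N=\{(s_1,y_2),(s_4,z_1),(s_5,z_2)\}.
\]
The ordinary alternating path $s_2,y_2,s_1,y_1$ ends at a seat and offers no
partner for $s_2$. With placeholders it continues. If
$\nu(y_1)=\mu(z_1)=d$, the chain is $s_2,s_1,d,s_4$, and the new student sets
are $\{s_1,s_3,s_4\}$ and $\{s_1,s_2,s_5\}$.
\end{example}

\section{Desirable Properties of a Choice Function}

A \emph{choice function} assigns to each instance a set $X\subseteq S$ with
$|X|\le q$. We state the four properties of \citet{SY25} for such a set. A
choice function has a property if its output has that property in every
instance.

\begin{definition}[Non-wastefulness]
$X$ is \emph{non-wasteful} if $|X|=k$.
\end{definition}

\begin{definition}[Maximal Diversity]
$X$ satisfies \emph{maximal diversity} if $S_M\subseteq X$ for some
rank-maximal matching $M$.
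\end{definition}

\begin{definition}[Balanced Representation]\label{def:balance}
The \emph{selection ratio} of group $u$ in a matching $M$ is
$|S_M\cap S_u|/|S_u|$. Let
\[
\alpha=\max_{M\text{ rank-maximal}}\ \min_{u\in U}\frac{|S_M\cap S_u|}{|S_u|}.
\]
$X$ satisfies \emph{balanced representation} if $X\subseteq S_M$ for some
rank-maximal matching $M$ that attains this maximum.
\end{definition}

\begin{definition}[Justified Envy-freeness]
A student $s\notin X$ has \emph{justified envy} toward $s'\in X$ if
$s\succ s'$ and $X-s'+s$ satisfies maximal diversity and balanced
representation. $X$ satisfies \emph{justified envy-freeness} if there is no
such pair.
\end{definition}

Call $X$ \emph{admissible} if it is the student set of a rank-maximal matching
and
\begin{equation}\label{eq:balance}
|X_u|\ge\alpha|S_u|\qquad\text{for all }u\in U.
\end{equation}
Admissible sets exist by the definition of $\alpha$, and they have $k$
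members. When $|X|=k$, the inclusions in the definitions above are equalities.
Hence \emph{a set of $k$ students satisfies maximal diversity and balanced
representation if and only if it is admissible}.

\section{Characterization of the Choice Function}

Algorithm~\ref{alg:choice} is the choice function of \citet{SY25} in this
terminology. It accepts a student whenever she can be seated, along with those
accepted earlier, by a rank-maximal matching that attains $\alpha$.

\begin{algorithm}[htb]
\caption{The Choice Function of Sun and Yokoo}
\label{alg:choice}
\begin{algorithmic}[1]
\REQUIRE An instance $I=(S,q,\succ,T,\eta)$
\STATE $A\leftarrow\emptyset$
\FOR{each student $s$, from highest to lowest priority}
  \IF{some admissible set contains $A\cup\{s\}$}
    \STATE $A\leftarrow A\cup\{s\}$
  \ENDIF
\ENDFOR
\RETURN $A$
\end{algorithmic}
\end{algorithm}

\begin{example}
In Example~\ref{ex:instance}, a rank-maximal matching takes $(3,0)$, $(2,1)$,
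or $(1,2)$ students from the two groups. So $\alpha=1/3$, and the admissible
sets are those with counts $(2,1)$ or $(1,2)$. The algorithm returns
$\{s_1,s_2,s_4\}$.

An exchange that preserves diversity can destroy balance. If the admissible
sets $\{s_1,s_2,s_4\}$ and $\{s_1,s_3,s_5\}$ trade $s_4$ for $s_3$, both remain
maximally diverse, but the first no longer contains a student of type $t_2$.
The proof below shows that this cannot happen when both sets are free of
justified envy.
\end{example}

\begin{theorem}[\citealp{SY25}]\label{thm:main}
Algorithm~\ref{alg:choice} satisfies non-wastefulness, maximal diversity,
balanced representation, and justified envy-freeness. No other choice function
satisfies all four.
\end{theorem}

\begin{proof}
Fix an instance and let $A$ be the output. The test in line~3 gives the
following fact.
\begin{center}
$(*)$\quad If $s\notin A$, no admissible set contains both $s$ and all members
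of $A$ ranked above $s$.
\end{center}

\textbf{Non-wastefulness, Maximal Diversity, and Balanced Representation:}
At every stage the accepted students lie in some admissible set, so
$A\subseteq X$ for an admissible $X$. By $(*)$, $X$ has no member outside $A$.
Thus $A$ is admissible and has all three properties.

\textbf{Justified Envy-freeness:}
Let $s\notin A$, $s'\in A$, and $s\succ s'$. The set $A-s'+s$ has $k$ members
and, by $(*)$, is not admissible. So $s$ has no justified envy toward $s'$.

\textbf{Uniqueness:}
Let $B$ be any set with the four properties. Then $B$ is admissible too.

Members of one group are adjacent to the same seats. Replacing a selected
student by an unselected member of her group therefore preserves
admissibility. By justified envy-freeness, each of $A_u$ and $B_u$ is an
initial segment of $S_u$ in the order $\succ$, so $(A\cap B)_u$ equals $A_u$
or $B_u$. It follows that \emph{every set containing $A\cap B$
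satisfies~\eqref{eq:balance}}.

Suppose $A\neq B$. Since $|A|=|B|$, there is a student $a\in A\setminus B$.
Take $b\in B\setminus A$ from Theorem~\ref{thm:exchange}. The sets $A-a+b$ and
$B-b+a$ are student sets of rank-maximal matchings and contain $A\cap B$, so
both are admissible. If $a\succ b$, then $a$ has justified envy toward $b$ in
$B$. If $b\succ a$, then $b$ has justified envy toward $a$ in $A$. Either is a
contradiction, so $A=B$.
\end{proof}

\section{Variants of the Definitions}

This section records an extension and two points of comparison with
\citet{SY25}. The proof above does not depend on it.

\subsection{General Selection Ratios}

Sun and Yokoo also describe selection ratios that measure each group against a
lower and an upper target (their Definition~9). Each of these is nondecreasing
in the number of students selected from the group, so the next statement
covers them.

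\begin{theorem}
For each instance and group $u$, let
$g_u:\{0,\dots,|S_u|\}\to\mathbb{R}\cup\{\pm\infty\}$ be nondecreasing.
Theorem~\ref{thm:main} remains true when the selection ratio of $u$ in $M$ is
defined as $g_u(|S_M\cap S_u|)$, both in the properties and in the algorithm.
\end{theorem}

\begin{proof}
Condition~\eqref{eq:balance} becomes $g_u(|X_u|)\ge\alpha$ for all $u$. By
monotonicity this is again a lower bound on each $|X_u|$, and some rank-maximal
matching meets all these bounds. The proof of Theorem~\ref{thm:main} uses
nothing else about~\eqref{eq:balance}.
\end{proof}

\subsection{Size of a Rank-maximal Matching}

Definition~3 of \citet{SY25} compares a matching with those of the same size,
while their proofs take rank-maximal matchings to have size $k$, as in our
Definition~\ref{def:rank}. The theorem is unaffected if one also counts the
smaller matchings that are best for their own size.

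To see this, let $M$ be best for a size $j<k$ and let $N$ be best for size
$j+1$. Some component $P$ of the symmetric difference $M\oplus N$ is a path
with one more edge from $N$ than from $M$. Then $N\oplus P$ is a matching of
size $j$, so in the lexicographic order
\[
\rho(M\oplus P)=\rho(M)+\rho(N)-\rho(N\oplus P)\ge\rho(N).
\]
Thus $M\oplus P$ is best for size $j+1$, and it covers $S_M$. Repeating this
step places $S_M$ inside the student set of a rank-maximal matching of size
$k$. The smaller matchings therefore change neither $\alpha$, nor the test in
the algorithm, nor which sets of $k$ students satisfy maximal diversity and
balanced representation together.

\subsection{Rounding of the Targets}

The original proof expresses balance through the targets
$\lfloor\alpha|S_u|\rfloor$. These can be weaker than~\eqref{eq:balance}. With
groups of sizes $5$ and $3$, capacity $4$, and general seats only, we have
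$\alpha=2/5$ and targets $(2,1)$. The counts $(3,1)$ meet the targets, yet
their lowest ratio is $1/3$. The integer form of Definition~\ref{def:balance}
is $|X_u|\ge\lceil\alpha|S_u|\rceil$. Our proof works
with~\eqref{eq:balance} itself and needs no rounding.

\section{Conclusion}

We have given an elementary proof of Sun and Yokoo's characterization of
balanced representation for a single school, with any number of types and
ranks. Priorities within groups force two candidate outcomes to share enough
students to secure balance. What remains is an exchange between two
rank-maximal matchings, and one chain of seats provides it.

\end{document}
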